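# Searching the Swap and Dynasearch Neighborhoods for Single Machine Total Weighted Tardiness in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergun and Orlin showed that the swap neighborhood for $1||\sum w_jT_j$ can be searched in $O(n^2)$ time. We give a deterministic algorithm that finds a best swap with $O(n^{2-\varepsilon})$ unit-cost operations on every instance, where $\varepsilon>0$ is an absolute constant. The same bound holds for insertions, for twists, and for the dynasearch neighborhood that combines the three moves. The constant $\varepsilon$ is very small, so the improvement is theoretical.

**Key words:** single machine scheduling, dynasearch, subquadratic algorithms

## 1 Introduction

In the problem $1||\sum w_jT_j$, one machine must process jobs $1,\dots,n$. Job $j$ has a processing time $p_j>0$, a weight $w_j\ge0$ and a due date $d_j$. If it completes at time $C_j$, its tardiness is $T_j=\max\{C_j-d_j,0\}$. The goal is an order that minimizes $\sum w_jT_j$.

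The problem is strongly NP-hard [14], and large instances are usually treated by local search. Congram, Potts and van de Velde [8] applied dynasearch, which performs a best set of non-overlapping swaps in one step. Grosso, Della Croce and Tadei [11] added insertion moves. Both neighborhoods were originally searched in $O(n^3)$ time.

Ergun and Orlin [10] reduced this to $O(n^2)$ by evaluating all insertions, swaps and twists in constant amortized time each. Later work extended fast move evaluation to earliness penalties and setup times; see [12, 13]. Any method that evaluates every move needs quadratic time, and we know of no earlier $o(n^2)$ worst-case bound for finding a best swap. One reason is given in Section 3.3: the task is at least as hard as $(\min,+)$ convolution. For that problem a polynomial improvement over quadratic time was found only recently, by Alman and Vassilevska Williams [1].

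We show that all the neighborhoods above can be searched exactly and deterministically in $O(n^{2-\varepsilon})$ time. For swaps of jobs fewer than $K$ positions apart, we improve the $O(nK)$ bound of [10] to $O(nK^{1-\varepsilon/3})$.

Our starting point is the data structure of [1] for entries of a matrix product with small inner dimension. It does not apply directly. The jobs shifted by a swap depend on both endpoints, and recording this dependence makes the inner dimension too large. The main new step, Lemma 3, overcomes this by using the construction twice, one application inside the other. Bringmann and Gorbachev [3] treat related three-factor products in which the inner dimension is smaller than every outer dimension, which is not the case here.

The remaining tools are known. We use conflict sets as in Clarkson [7], deterministic cuttings as in Chazelle and Friedman [6], and conditional expectations with limited independence as in Berger and Rompel [2]. Chan [4] combined grouping with cuttings to save logarithmic factors for 3SUM and its algebraic variants. Deterministic polynomial savings for real 3SUM are due to Chan, Itakura, Ma and Yu [5].

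## 2 Neighborhoods

Number the jobs so that the current schedule is $\pi^*=(1,\dots,n)$, and let $c(\pi)$ be the cost of a schedule $\pi$. Write $x^+=\max(x,0)$, $P_j=\sum_{k\le j}p_k$ and $W(j)=\sum_{k\le j}w_k(P_k-d_k)^+$.

As in the earlier bounds, arithmetic operations and comparisons on the data have unit cost, as do operations on $O(\log n)$-bit words. Every number that we derive from the data is a ratio of polynomials of bounded degree with polynomially bounded integer coefficients. The bounds therefore also hold on a word RAM when the data are integers that fit in a word.

All three moves lead to the same kind of table. A *move table of size $m$* has at most $m$ *left items*, at most $m$ *right items* and at most $m$ *breakpoints*. An item $i$ carries real numbers $x_i,q_i,a_i,g_i,e_i,s_i$ with $g_i\ge0$. A breakpoint $k$ carries real numbers $z_k,t_k,v_k$ with $v_k\ge0$. We require $x_i\le x_j$ for every left item $i$ and right item $j$. The entries of the table are

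$$
\Delta(i,j)=a_i+a_j+g_i(s_j-e_i)^++g_j(s_i-e_j)^++\sum_{k:\;x_i<z_k\le x_j}v_k(q_i+q_j-t_k)^+ .\tag{1}
$$

To *solve* the table is to find, for every $j$, the minimum of $\Delta(i,j)$ over $i$ and an item attaining it.

### 2.1 The Swap Neighborhood

For $i<j$, let $\sigma_{ij}$ be the schedule in which jobs $i$ and $j$ trade places. Then

$$
\begin{aligned}
c(\sigma_{ij})-c(\pi^*)={}&W(i-1)-W(j)+w_i(P_j-d_i)^++w_j(P_{i-1}+p_j-d_j)^+\\
&+\sum_{i<k<j}w_k(p_j-p_i+P_k-d_k)^+ .
\end{aligned}\tag{2}
$$

Let $i$ range over the first half of an interval of positions and $j$ over the second half. Then (2) is a move table. It has a breakpoint $(z_k,t_k,v_k)=(k,\,d_k-P_k,\,w_k)$ for each job of the interval, and the following items.

| | $x$ | $q$ | $a$ | $g$ | $e$ | $s$ |
|---|---|---|---|---|---|---|
| left item $i$ | $i$ | $-p_i$ | $W(i-1)$ | $w_i$ | $d_i$ | $P_{i-1}$ |
| right item $j$ | $j-1$ | $p_j$ | $-W(j)$ | $w_j$ | $d_j-p_j$ | $P_j$ |

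We now show how to solve an arbitrary move table. The left items are divided into groups of size $u$, and for each group and each right item we find the minimum in about $u^{0.9}$ steps.

#### Preprocessing

By duplicating items and adding breakpoints with $v_k=0$, assume that each of the three sets has exactly $m$ members and that $m$ is a large power of two. Let $u$ be the power of four with $m^\delta\le u<4m^\delta$, where the small constant $\delta>0$ is chosen last. Put $h=u^2$. The notation $\tilde O$ suppresses powers of $\log m$.

Sort the breakpoints so that $t_1\le\dots\le t_m$, and define

$$
V(x,\mu)=\sum_{k\le\mu,\;z_k>x}v_k,\qquad U(x,\mu)=\sum_{k\le\mu,\;z_k>x}v_kt_k .
$$

A range tree, built in $\tilde O(m)$ time, returns these sums in $O(\log^2m)$ time. If $t_k\le q_i+q_j$ for all $k\le\mu$, then the first $\mu$ breakpoints contribute

$$
(q_i+q_j)\,[V(x_i,\mu)-V(x_j,\mu)]-U(x_i,\mu)+U(x_j,\mu)\tag{3}
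$$

to (1). In particular, a single entry of the table costs $O(\log^2m)$ time.

Sort the left items by $q_i$ and cut the list into *groups* of $u$ items. We call the $u$ places within a group its *slots*. Append $h$ breakpoints with $v_k=0$ and $t_k=t_m$. For $0\le b<m/h$, let *window* $b$ consist of the breakpoints $bh+1,\dots,(b+2)h$.

For a group $I$ and a right item $j$, consider the open interval from $q_j+\min_{i\in I}q_i$ to $q_j+\max_{i\in I}q_i$. For fixed $j$ these intervals are disjoint, so at most $m/h$ of them contain more than $h$ of $t_1,\dots,t_m$. We evaluate all entries of such pairs $(I,j)$ directly, in total time $\tilde O(m^2/u)$.

Call the other pairs *light*. For a light pair, binary search finds a window $b$ such that, for every $i\in I$,

- the breakpoints before the window contribute (3) with $\mu=bh$, and
- the breakpoints after the window contribute zero.

#### A geometric lemma

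Fix a dimension $d$ and a list of linear forms on $\mathbb R^d$. A *basis* is a set of $d-1$ forms taken from the list or from the coordinate forms. If exactly one point with coordinate sum 1 is a zero of all of them, the basis is *regular* and this point is its *vertex*.

A *label* is a nonempty set of at most $d$ regular bases. It *covers* $y$ if $y$ is a linear combination of its vertices with strictly positive coefficients. A form *crosses* a label if it is positive at one of the vertices and negative at another. If a label covers $y$, then it determines the sign at $y$ of every form that does not cross it.

**Lemma 1** *Let $d$ be fixed.*

*(a) Given $s\ge1$ forms and a nonzero $y\ge0$, one can find in $O(s)$ time a label covering $y$ such that, at each of its vertices, each form is zero or has the same sign as at $y$.*

*(b) Given $H\ge2$ forms and $r\ge1$, one can select $O(r\log H)$ of them in $H^{O(1)}$ time so that every label returned by (a) for the selected forms is crossed by at most $H/r$ of the $H$ forms.*

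**Proof.** (a) Scale $y$ to have coordinate sum 1. Consider the polytope of nonnegative points with coordinate sum 1 at which each form is zero or has the same sign as at $y$. Each of its vertices is the vertex of a regular basis.

In $O(s)$ time we can find the constraints tight at a point, a direction within its smallest face, and the last point of the polytope on a ray. At most $d$ such steps give a vertex of the smallest face containing $y$. If this vertex is not $y$, follow the ray from it through $y$ until it reaches a face of lower dimension, and recurse from there. This writes $y$ as a positive combination of at most $d$ vertices.

(b) There are $H^{O(1)}$ labels. Call a label heavy if more than $H/r$ forms cross it. By averaging, some form crosses at least a $1/r$ fraction of any given set of heavy labels. Greedy selection therefore gives $O(r\log H)$ forms that together cross all heavy labels. A label returned by (a) is crossed by no selected form, so it is not heavy. ■

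We apply Lemma 1 to vectors of arbitrary sign by splitting each coordinate into its positive and negative parts. This doubles the dimension.

#### Two algebraic lemmas

In Lemmas 2 and 3, all array dimensions are polynomial in $m$ and all entries are integers of $O(\log m)$ bits.

The construction in Lemma 2 is that of Alman and Vassilevska Williams [1], which rests on an identity of Schönhage [15]. We include a proof because we need an arbitrarily large polynomial saving and the particular form of (4).

**Lemma 2** *For every constant $c\ge1$ there is a constant $c'$ such that the following holds for $D\le u^c$ and $N_1,N_2\ge u^{c'}$. There are $O(N_1N_2/u^c)$ cells, and sets $\Gamma(i,j)$ of at most $u^{1/20}$ cells, such that the rows of any $F\in\mathbb Z^{N_1\times D}$ and $G\in\mathbb Z^{N_2\times D}$ satisfy*

$$
\langle F_i,G_j\rangle=\sum_{\xi\in\Gamma(i,j)}A_F(i,j,\xi)\,Z_{F,G}(\xi).\tag{4}
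$$

*The sets $\Gamma(i,j)$ depend on neither matrix, and the coefficients $A_F$ do not depend on $G$. After $\tilde O(N_1N_2/u^c)$ preprocessing, each $\Gamma(i,j)$ can be listed in $\tilde O(u^{1/20})$ time, and each value of $A_F$ or $Z_{F,G}$ is an $O(\log m)$-bit integer available in $\tilde O(1)$ time.*

**Proof.** Let $\Omega=\{1,2,3\}^2\cup\{*\}$. For a function $f$ on $\Omega$, let $\int f$ be the sum of its values on $\{1,2,3\}^2$ minus $f(*)$. Brackets denote indicators. For $r,s\in\{1,2,3\}$ and $p\in\{1,2\}^2$, define

$$
\begin{aligned}
\alpha_r(x,y)&=[x=r], &\varphi_p(x,y)&=([x=p_1]-[x=3])\,[y=p_2],\\
\beta_s(x,y)&=[y=s], &\psi_p(x,y)&=[x=p_1]\,([y=p_2]-[y=3]).
\end{aligned}
$$

At $*$, set $\alpha_r=\beta_s=1$ and $\varphi_p=\psi_p=0$. Direct calculation gives

$$
\textstyle\int\alpha_r\beta_s=\int\alpha_r\psi_p=\int\varphi_p\beta_s=0,\qquad\int\varphi_p\psi_{p'}=[p=p'].\tag{5}
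$$

*Parameters.* Let $k=\lceil c\log_4u\rceil$ and pad $D$ to $4^k$. Choose a constant $\eta\in(0,1/2)$ with $(25/\eta)^\eta\le4^{1/(40c)}$, and put $l=\lceil\eta k\rceil$. For large $u$,

$$
\sum_{t\le l}\binom kt9^t\le(25/\eta)^{\eta k+1}\le u^{1/20}.\tag{6}
$$

Choose an integer $\lambda>10$ with $(9/(\lambda-1))^\eta\le1/100$. Put $L=\lambda k$ and $\nu=\lfloor\binom Lk^{1/2}\rfloor$. Fix distinct $k$-subsets $Q_{ab}$ of $\{1,\dots,L\}$ for $1\le a,b\le\nu$.

*Encoding.* Split the rows of each matrix into bands of $N_0=\nu3^{L-k}$ rows, padding with zeros. Index the rows in a band of $F$ by $(a,\mathbf r)$ and those in a band of $G$ by $(b,\mathbf s)$, where $\mathbf r,\mathbf s\in\{1,2,3\}^{L-k}$. Index the columns by $\mathbf p\in(\{1,2\}^2)^k$. For each band of $F$ and each $\omega\in\Omega^L$, compute

$$
\hat F(\omega)=\sum_{a,b,\mathbf r,\mathbf p}F[(a,\mathbf r),\mathbf p]\prod_{t\in Q_{ab}}\varphi_{\mathbf p_t}(\omega_t)\prod_{t\notin Q_{ab}}\alpha_{\mathbf r_t}(\omega_t).
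$$

Here the components of $\mathbf p$ and $\mathbf r$ are assigned, in order, to the positions inside and outside $Q_{ab}$. Define $\hat G$ in the same way from $G[(b,\mathbf s),\mathbf p]$, $\psi$ and $\beta$. All encodings together take $\tilde O((N_1+N_2)70^L)$ time, which is within the bound if $c'$ is large.

*Decoding.* Take rows $i=(a,\mathbf r)$ and $j=(b,\mathbf s)$ in two given bands, and let $Q=Q_{ab}$. In the product $\hat F\hat G$, fix $\omega_t=(\mathbf r_t,\mathbf s_t)$ for $t\notin Q$, and apply $\int$ in every position of $Q$.

By (5), a term of $\hat F$ times a term of $\hat G$ survives only if both of their $k$-subsets contain $Q$, hence equal $Q$, and their column indices agree. The fixed positions then select $\mathbf r$ and $\mathbf s$. The result is $\langle F_i,G_j\rangle$, written as a sum of $10^k$ terms $\pm\hat F(\omega)\hat G(\omega)$.

*Cells.* A term in which $\omega$ has fewer than $l$ non-stars in $Q$ is kept separately. Its cell is the pair (band of $j$, $\omega$), with $Z=\hat G(\omega)$ and $A=\pm\hat F(\omega)$. There are at most $N_210^L$ such cells, which is within the bound for large $c'$.

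Classify the other terms by the symbols of $\omega$ in $Q$ up to and including the $l$-th non-star. There are $\binom kl9^l$ classes. Describe a class by a string of length $L$ that has a blank in each later position of $Q$. The cell of the class consists of this string and the two bands. Its value $Z$ is obtained by applying $\int$ to $\hat F\hat G$ in the blank positions, and its coefficient is $A=(-1)^{\text{number of stars}}$. This proves (4), and (6) bounds $|\Gamma(i,j)|$.

Each such string has exactly $k-l$ positions that are stars or blanks. Since $N_0^2\ge\frac14\binom Lk9^{L-k}$, the number of strings is at most

$$
2^k\binom L{k-l}9^{L-k+l}\le4N_0^2\,2^k\Big(\frac9{\lambda-1}\Big)^l\le4N_0^2\,50^{-k}.
$$

Each value takes $\tilde O(10^k)$ time. There are $O(N_1N_2/N_0^2)$ pairs of bands, so the total time is $\tilde O(N_1N_2/5^k)$. As $5^k\ge u^c$, the lemma follows. ■

The next lemma concerns the sums

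$$
Y(i,j,r)=\sum_{p=1}^{E}X[i,j,p]\sum_{\gamma=1}^{D}F[i,p,\gamma]\,G[j,r,p,\gamma],\qquad i\le N_1,\ j\le N_2,\ r\le B.\tag{7}
$$

The order of its quantifiers matters: $B$ is fixed before $D$, so $D$ may be much larger than $B$.

**Lemma 3** *For every integer $c_1\ge1$ there is an integer $c_2\ge2c_1+1$ such that for every $c_3$ there is a $c_4$ with the following property. If $E\le u^{c_1}$, $B=u^{c_2}$, $D\le u^{c_3}$ and $N_1,N_2\ge u^{c_4}$, then after $\tilde O(N_1N_2B/u^{c_1})$ preprocessing any value $Y(i,j,r)$ can be computed in $\tilde O(u^{1/10})$ time.*

**Proof.** Choose $c_2\ge2c_1+1$ at least as large as the constant $c'$ that Lemma 2 gives for $c=c_1+1$. Let $c_4$ be the constant that it gives for $c=\max(c_2,c_3)$.

For each pair $(p,r)$, apply Lemma 2 with $c=\max(c_2,c_3)$ to the inner sum of (7). This takes $\tilde O(EB\cdot N_1N_2/u^{c_2})$ time in all, which is within the bound. All these applications have the same $O(N_1N_2/B)$ cells and the same sets $\Gamma(i,j)$. Their coefficients do not depend on $r$, because $F$ does not. Writing $A_p$ and $Z_{r,p}$ for the coefficients and cell values, we obtain

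$$
Y(i,j,r)=\sum_{\xi\in\Gamma(i,j)}\ \sum_{p=1}^E\big(X[i,j,p]\,A_p(i,j,\xi)\big)\,Z_{r,p}(\xi).\tag{8}
$$

For each cell $\xi$, form two matrices with $E$ columns. The first has a row $(X[i,j,p]A_p(i,j,\xi))_p$ for each $(i,j)$ with $\xi\in\Gamma(i,j)$. We record where each row is placed, and pad the matrix to at least $B$ rows. The second matrix has the $B$ rows $(Z_{r,p}(\xi))_p$.

Including padding, the first matrices have $O(N_1N_2u^{1/20})$ rows in total. Writing them takes $\tilde O(N_1N_2u^{1/20}E)$ time, which is within the bound because $c_2\ge2c_1+1$.

Now apply Lemma 2 with $c=c_1+1$ to each pair of matrices. The total time is $\tilde O(N_1N_2u^{1/20}B/u^{c_1+1})$. By (8), a query is a sum of at most $u^{1/20}$ inner products, each of which now costs $\tilde O(u^{1/20})$ time. ■

#### Statistics of a group in a window

The *profile* of a left item $i$ in window $b$ is

$$
\phi_b(i)=\big(x_i,q_i,a_i,g_i,e_i,s_i,V(x_i,bh),U(x_i,bh)\big).
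$$

A *test of order $c$* names $c$ slots, with repetitions allowed. For each window it supplies at most $u^c$ polynomials of degree at most $c$ in the profiles of the items in those slots. It also supplies a rule that turns their signs into a value 0 or 1. The polynomials and the rule may depend on the window but not on the group. Generating the polynomials and evaluating the rule must take $O(u^c)$ time.

A *statistic* is an integer linear combination of tests whose coefficients depend on neither the group nor the window.

**Lemma 4** *For every integer $c\ge1$, the following holds if $\delta$ is small enough. Suppose we are given at most $u^c$ tests of order $c$, and at most $u^c$ statistics formed from them with coefficients of absolute value at most $u^c$. After $\tilde O(m^2/u^3)$ preprocessing, any of these statistics can be evaluated for any group and window in $\tilde O(u^{1/10})$ time.*

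**Proof.** There are $m^2/u^3$ pairs of a group and a window, so we may spend $\tilde O(1)$ preprocessing time per pair on average.

*Constants.* Let $d$ be twice the number of monomials of degree at most $c$ in $8c$ variables. Put $c_1=c+(4c+1)d^2$, and take $B=u^{c_2}$ from Lemma 3. Put $R=Bu^{2c+3}$ and $D=R^c$. This determines $c_3$ and $c_4$. None of these constants depends on $\delta$.

*Blocks and zones.* Divide the windows into *blocks* of $B$ consecutive windows, so that block $\beta$ starts with window $\beta B$. Divide the left items into $R$ *zones* of equal size, consecutive in the order of $x_i$.

Block $\beta$ *cuts* a zone if some breakpoint $k$ with $\beta Bh<k\le(\beta+1)Bh$ has $\min x_i<z_k\le\max x_i$, where the extrema are over the zone. A block cuts at most $Bh$ zones. If $b$ is a window of block $\beta$ and the zone of $i$ is not cut, then

$$
\phi_b(i)-\phi_{\beta B}(i)\ \text{ depends only on $b$ and the zone of $i$.}\tag{9}
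$$

*Labels.* Fix a block $\beta$, a test $\theta$, and an assignment $\gamma$ of uncut zones to the slots of $\theta$. By (9), the polynomials of $\theta$ for all windows of the block can be rewritten as polynomials in the profiles at window $\beta B$. They are then linear forms in the vector of monomials, which becomes a nonzero nonnegative vector in $\mathbb R^d$ after splitting signs.

Pad these forms with zero forms until there are $H=Bu^c$ of them, and apply Lemma 1(b) with $r=u^{4c}$. It selects $O(u^{4c}\log u)$ forms. For large $u$ these give at most $u^{(4c+1)d^2}$ labels, which we number. For each label, list the windows that have a form crossing it. For every other window of the block, record the value of $\theta$ that the label determines.

Over all $\beta,\theta,\gamma$, this takes $\tilde O(mu^{O(1)})$ time, with an exponent independent of $\delta$.

Next consider each group $I$ and block $\beta$ such that no item of $I$ lies in a cut zone. For each test $\theta$, let $\gamma(I,\theta)$ list the zones of the items in its slots. Use Lemma 1(a), with the forms selected for $(\beta,\theta,\gamma(I,\theta))$, to find the number $\lambda(I,\beta,\theta)$ of a label covering the monomial vector of those items at window $\beta B$. This costs $\tilde O(u^{5c})\le\tilde O(B)$ per group and block.

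*Bad pairs.* Let $b$ be a window of block $\beta$. Call $(I,b)$ *bad* in either of two cases:

- The group $I$ has an item in a zone cut by $\beta$. At most $Bhm/R$ of the $m/u$ groups are affected in each block, which is a fraction $u^{-2c}$.
- For some test $\theta$, a form of window $b$ crosses the label $\lambda(I,\beta,\theta)$. For fixed $I$ and $\beta$, this affects at most $u^cH/u^{4c}=Bu^{-2c}$ windows.

The bad pairs can be read off from the cut zones and the lists above. For each of them we compute all statistics directly, in $\tilde O(u^{2c})$ time, and store the answers in a search tree. The total time is $\tilde O(m^2/u^3)$.

*The other pairs.* Fix a statistic with coefficients $n_\theta$. Let $p=(\theta,\lambda)$ range over the at most $u^{c_1}$ pairs of a test and a label number. Set

$$
X[I,\beta,p]=n_\theta\,[\lambda=\lambda(I,\beta,\theta)],\qquad F[I,p,\gamma]=[\gamma=\gamma(I,\theta)].
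$$

Let $G[\beta,r,p,\gamma]$ be the value recorded for $(\beta,\theta,\gamma)$, label $\lambda$ and the $r$-th window of the block. Undefined entries are zero. If $I$ and this window do not form a bad pair, then the statistic equals $Y(I,\beta,r)$ in (7).

Apply Lemma 3 to each statistic, with $N_1=m/u$ and $N_2=m/(Bh)$. Since $c\le c_1$, writing the arrays $X$ and preprocessing them takes $\tilde O(N_1N_2B)=\tilde O(m^2/u^3)$ time in all. Writing $F$ and $G$ takes $\tilde O(mu^{O(1)})$ time.

Finally, choose $\delta$ so small that $R\le m$, that $N_1,N_2\ge u^{c_4}$, and that the terms $mu^{O(1)}$ are at most $m^2/u^3$. ■

#### Searching a group

To search a group, we evaluate a small sample of its items and then use statistics to list the few items that could beat the sample.

**Lemma 5** *There is an absolute constant $\varepsilon\in(0,1)$ such that every move table of size $m$ can be solved deterministically in $O(m^{2-\varepsilon})$ time.*

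**Proof.** Only the light pairs remain. Let $(I,j)$ be one, with window $b$. For any item $i$, abbreviate $V_i=V(x_i,bh)$ and $U_i=U(x_i,bh)$. We identify the items of $I$ with their slots.

*Linear lower bounds.* A *context* consists of a number $\rho\in\{0,\dots,2h\}$ and three pivots: a slot $i'$, a slot $i''$, and a pair $(i^*,k^*)$ of a slot and a place in the window. Each pivot may be absent. There are $O(u^7)$ contexts. Given a context, define

$$
\chi'_i=[e_i\le e_{i'}],\qquad\chi''_i=[s_i\ge s_{i''}].
$$

For a breakpoint $k$ of the window, let $\chi_{ik}=1$ if all three of the following hold, and let $\chi_{ik}=0$ otherwise:

- $x_i<z_k$;
- $k$ is among the first $\rho$ breakpoints of the window in the order of $z_k$;
- $t_k-q_i\le t_{k^*}-q_{i^*}$.

An indicator whose pivot is absent is zero. For a real number $\zeta$, consider

$$
\begin{aligned}
\ell_i={}&a_i+a_j-\zeta+\chi'_ig_i(s_j-e_i)+\chi''_ig_j(s_i-e_j)\\
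&+(q_i+q_j)(V_i-V_j)-U_i+U_j+\sum_{k\text{ in the window}}\chi_{ik}v_k(q_i+q_j-t_k).
\end{aligned}
$$

This is a linear form in

$$
(1,\ s_j,\ g_j,\ g_je_j,\ q_j,\ V_j,\ a_j+U_j-q_jV_j-\zeta).
$$

After splitting signs, it is a form $\ell_i(y)$ in a nonzero nonnegative vector $y\in\mathbb R^{14}$. Its coefficients depend only on the group, the slot, the window and the context. Since all $g$ and $v$ values are nonnegative, (1) and (3) give

$$
\ell_i(y)\le\Delta(i,j)-\zeta\qquad\text{for all }i\in I.\tag{10}
$$

For any nonempty sample $S\subseteq I$, the following context makes (10) an equality on $S$. Let $\rho$ count the breakpoints of the window with $z_k\le x_j$. Take the pivot items from $S$: let $e_{i'}$ be largest subject to $e_{i'}\le s_j$, let $s_{i''}$ be smallest subject to $s_{i''}\ge e_j$, and let $t_{k^*}-q_{i^*}$ be largest subject to being at most $q_j$. A pivot is absent if it has no candidate. With each window sorted in advance by $z_k$, binary searches find this context in $\tilde O(|S|)$ time.

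*Conflict sets.* A *key* $\kappa$ is a context together with a basis of 13 forms, each specified by a slot or a coordinate. There are $O(u^{20})$ keys. For a given group and window, the *conflict set* $\mathcal C_\kappa$ consists of the slots $i$ for which $\ell_i$ is negative at the vertex of the basis. It is empty if the basis is not regular.

The indicator $[i\in\mathcal C_\kappa]$ is a test of bounded order. It involves at most 17 slots: $i$, the three pivots, and those of the basis. The values $\chi$ for these slots are determined by the signs of $O(h)$ linear polynomials in their profiles. For one slot they form one of $O(h^2)$ patterns, because the breakpoints with $\chi_{ik}=1$ are specified by $\rho$, a threshold on $z_k$ and a threshold on $t_k$.

Once the patterns are fixed, the coefficients of the forms have degree at most 2 in the profiles. By Cramer's rule, regularity and the sign of $\ell_i$ at the vertex are then decided by the signs of two $14\times14$ determinants. Listing these determinants for all choices of patterns gives $u^{O(1)}$ polynomials of bounded degree, as required. A product of a bounded number of such indicators is also a test of bounded order.

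*Choosing the sample.* Identify the slots with the field $\mathbb F_u$, and fix a set $O$ of $\sqrt u$ field elements. For a polynomial $f$ over $\mathbb F_u$ of degree less than 400, let $S_f=f(O)$, and let $n_f(i)$ count the elements of $O$ mapped to $i$. Define

$$
\Phi(f)=\sum_\kappa\Big(\sum_{i\in\mathcal C_\kappa}\big(u\,n_f(i)-\sqrt u\big)\Big)^{400}.
$$

The inner sum equals $\sum_{o\in O}\big(u[f(o)\in\mathcal C_\kappa]-|\mathcal C_\kappa|\big)$. For uniformly random $f$, its terms are 400-wise independent, have mean zero, and have absolute value at most $u$.

On expanding the 400th power, a product has expectation zero unless each of its factors occurs at least twice. There are $O((\sqrt u)^{200})$ such products. The average of $\Phi$ is therefore $O(u^{20}u^{100}u^{400})=O(u^{520})$.

A conflict set disjoint from $S_f$ contributes $(\sqrt u\,|\mathcal C_\kappa|)^{400}$ to $\Phi(f)$. Hence, if $\Phi(f)$ is at most the average,

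$$
\mathcal C_\kappa\cap S_f=\emptyset\quad\Longrightarrow\quad|\mathcal C_\kappa|=O(u^{0.8}).\tag{11}
$$

We use two families of statistics:

- the sums $\sum_{f\in J}\Phi(f)$, for dyadic intervals $J$ in a fixed list of the $u^{400}$ polynomials;
- the counts $|\mathcal C_\kappa\cap J|$, for all keys $\kappa$ and dyadic intervals $J$ of slots.

Expanding the powers shows that they satisfy the hypotheses of Lemma 4 for an absolute constant $c$. Their coefficients are computed once, in $u^{O(1)}$ time. Fix $\delta$ small enough for Lemma 4 and for this time to be $O(m)$, and carry out the preprocessing.

*The search.* For each light pair $(I,j)$, do the following.

1. Halve the list of polynomials repeatedly, always keeping a half with the smaller sum of $\Phi$. After $O(\log u)$ queries this gives an $f$ for which $\Phi(f)$ is at most the average.
2. Compute $\zeta=\min_{i\in S_f}\Delta(i,j)$, the vector $y$, and the context that makes (10) an equality on $S_f$.
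3. Apply Lemma 1(a) to $y$ and the forms $\ell_i$ with $i\in S_f$. Together with the context, the returned bases give at most 14 keys.
4. List the conflict sets of these keys by descending through the dyadic intervals with nonzero count. Return the best item in these sets or in $S_f$.

If $\Delta(i,j)<\zeta$, then $\ell_i(y)<0$ by (10). Since $y$ is a positive combination of the returned vertices, $\ell_i$ is negative at one of them. Thus $i$ is listed in step 4, and the answer is correct.

The forms of $S_f$ are nonnegative at $y$, and hence at the returned vertices. The listed conflict sets are therefore disjoint from $S_f$, and (11) applies to them. Step 4 makes $\tilde O(u^{0.8})$ queries, so the whole search takes $\tilde O(u^{0.9})$ time.

There are at most $m^2/u$ light pairs. The total time is $\tilde O(m^2/u^{0.1})$, and we may take $\varepsilon=\delta/20$. ■

From now on, $\varepsilon$ is the constant of Lemma 5. We can now state the main result.

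**Theorem 1** *For every instance of $1||\sum w_jT_j$ and every schedule, a best swap can be found deterministically in $O(n^{2-\varepsilon})$ time. Within this time one can find, for every $j\ge2$, an index $i<j$ that minimizes $c(\sigma_{ij})$.*

**Proof.** Compute all $P_j$ and $W(j)$, and split the positions into two halves. By (2), the swaps with one position in each half form a move table of size at most $n$. Solve it by Lemma 5, and recurse within the halves. The running time satisfies $t(n)\le2t(\lceil n/2\rceil)+O(n^{2-\varepsilon})$, which gives $t(n)=O(n^{2-\varepsilon})$. ■

### 2.2 The Insertion Neighborhood

Let $i<j$. Moving job $i$ to just after job $j$ changes the cost by

$$
W(i-1)-W(j)+w_i(P_j-d_i)^++\sum_{i<k\le j}w_k(P_k-p_i-d_k)^+ .
$$

This is the table for swaps with $x_j=j$ and $q_j=g_j=0$ for the right items. Moving job $j$ to just before job $i$ changes the cost by

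$$
W(i-1)-W(j)+w_j(P_{i-1}+p_j-d_j)^++\sum_{i\le k<j}w_k(P_k+p_j-d_k)^+ .
$$

This is the table for swaps with $x_i=i-1$ and $q_i=g_i=0$ for the left items. Running the recursion of Theorem 1 on both tables gives the following.

**Theorem 2** *A best insertion can be found deterministically in $O(n^{2-\varepsilon})$ time.*

### 2.3 The Twist Neighborhood

A twist reverses the jobs $i,\dots,j$. Job $k$ of this interval then completes at time $P_{i-1}+P_j-P_{k-1}$, so the cost changes by

$$
W(i-1)-W(j)+\sum_{i\le k\le j}w_k(P_{i-1}+P_j-P_{k-1}-d_k)^+ .
$$

This has the form (1). Keep $a$, $z$ and $v$ as for swaps, set all $g$ values to zero, and take $x_i=i-1$, $x_j=j$, $q_i=P_{i-1}$, $q_j=P_j$ and $t_k=P_{k-1}+d_k$. The same recursion applies again.

**Theorem 3** *A best twist can be found deterministically in $O(n^{2-\varepsilon})$ time.*

## 3 Extensions

We first treat compound moves, and then swaps of limited range. We close with a reduction that explains why the quadratic bound was difficult to improve.

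### 3.1 Dynasearch Neighborhoods

Moves are *independent* if they act on disjoint intervals of positions. A move changes no completion time outside its interval, so the cost changes of independent moves add.

Let $\eta_{ij}$ be the least cost change among the permitted moves on the interval $[i,j]$. Let $f(j)$ be the least change that independent moves can achieve within the first $j$ positions. The dynamic program of [8] is

$$
f(0)=0,\qquad f(j)=\min\Big\{f(j-1),\ \min_{i<j}\big(f(i-1)+\eta_{ij}\big)\Big\}.\tag{12}
$$

Direct evaluation of (12) takes quadratic time even when all $\eta_{ij}$ are known. We avoid this by absorbing $f(i-1)$ into the move table.

**Corollary 1** *For any choice of permitted move types among insertions, swaps and twists, a best set of independent moves can be found deterministically in $O(n^{2-\varepsilon})$ time.*

**Proof.** We process intervals $[l,r]$ recursively, starting with $[1,n]$. On entry, $f(0),\dots,f(l-1)$ are known, and each $j\in[l,r]$ holds the minimum of $f(i-1)+\eta_{ij}$ over $i<l$. If $l=r$, comparing this value with $f(l-1)$ gives $f(l)$.

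Otherwise, process the first half of the interval. Then form the at most four move tables between the two halves, adding the now known value $f(i-1)$ to each $a_i$ on the left. Solve them by Lemma 5 and update the values held in the second half. Then process the second half.

The invariant is preserved, and the running time obeys the recurrence in Theorem 1. Stored minimizers give the moves. ■

### 3.2 Restricted Swap Neighborhood

Suppose that only swaps with $j-i<K$ are allowed, where $2\le K\le n$.

**Theorem 4** *A best allowed swap can be found deterministically in $O(nK^{1-\varepsilon/3})$ time.*

**Proof.** Cut the schedule into runs of $K$ positions. An allowed swap lies within one run or joins two consecutive runs. Swaps of the first kind take $O(K^{2-\varepsilon})$ time per run, by the recursion of Theorem 1.

For two consecutive runs, cut the later one into $g=\lceil K^{\varepsilon/2}\rceil$ strips of $O(K/g)$ positions. The positions of the earlier run that may be swapped with every position of a strip form, with that strip, a move table of size at most $2K$. Only $O(K/g)$ other positions of the earlier run have an allowed partner in the strip. We evaluate their swaps singly, in $O(\log^2K)$ time each, using (3).

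The time per run is $O(gK^{2-\varepsilon}+(K^2/g)\log^2K)=O(K^{2-\varepsilon/3})$, and there are $O(n/K)$ runs. ■

### 3.3 Relation to $(\min,+)$ Convolution

Given integers $\alpha_1,\dots,\alpha_n$, $\beta_1,\dots,\beta_n$ and $\gamma_2,\dots,\gamma_{2n}$, consider

$$
\min_{i,j}\ (\alpha_i+\beta_j+\gamma_{i+j}).\tag{13}
$$

Deciding whether (13) is negative is equivalent to $(\min,+)$ convolution under subquadratic reductions [9].

**Theorem 5** *With $O(n)$ operations one can construct a schedule of $5n$ jobs with rational data whose best swap identifies a minimizer of (13).*

**Proof.** Let $M\ge1$ be at least four times the largest absolute value in the input, and put $\Lambda=2n+1$. The function $\Psi(x)=Mx^2+\gamma_x$ is increasing and strictly convex on $\{2,\dots,2n\}$. On this set, therefore, $\Psi(x)=\Psi(2)+\sum_{k=2}^{2n-1}v_k(x-k)^+$ with all $v_k>0$.

The schedule has four parts, in the order below. Prescribing the current lateness of a job fixes its due date.

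1. Jobs $A_1,\dots,A_n$, where $A_i$ has length $\Lambda-i$ and weight $M(n+1-i)/\Lambda$.
2. Two guard jobs, each of length $(n^2+1)\Lambda$ and lateness 1.
3. For $k=2,\dots,2n-1$, a job of length $\Lambda$, weight $v_k$ and lateness $\Lambda-k$. Let $P$ be the time at which this part ends.
4. For $j=1,\dots,n$, a job of length $2\Lambda-j$ that is never late, followed by a job $B_j$ of length $j$ and lateness 1. The weights of $B_1,\dots,B_j$ sum to $Mj^2+2M(n+1)j-\beta_j$, which makes them positive.

Choose the due date of $A_i$ so that completing it at time $P$ would cost $\alpha_i+M(n^2+1-i^2)$. This due date lies in $[P-(n^2+1)\Lambda,P]$, so $A_i$ is currently on time. Give each guard a weight larger than the total weight of the non-guard jobs times the total processing time.

Swapping $A_i$ and $B_j$ shifts the jobs between them by $i+j-\Lambda\le-1$, so both guards become on time. No other swap does this. The first guard can finish earlier only if some $A_i$ is swapped with a shorter job behind that guard, or with the guard itself. The only such shorter jobs are the $B_j$, and in the other case the second guard stays late. Every best swap therefore exchanges some $A_i$ with some $B_j$.

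After this swap, $A_i$ completes at time $P+2\Lambda j$, and $B_1,\dots,B_j$ are on time. Up to a constant, the cost is

$$
\big[\alpha_i-Mi^2+2M(n+1-i)j\big]+\Psi(i+j)-\big[Mj^2+2M(n+1)j-\beta_j\big]=\alpha_i+\beta_j+\gamma_{i+j}.\quad■
$$

Thus any polynomial improvement on the quadratic bound for swaps must also give one for $(\min,+)$ convolution. We have not tried to optimize $\varepsilon$, and the algorithm of [10] remains preferable for instances of practical size.
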